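# Congruence lifting and quadratic rank growth for deck reconstruction below the square root

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-deck of a word is the multiset of its subsequences of length $k$. We prove that, for an absolute constant $\varepsilon>0$, every binary word of length $n$ with $r\ge1$ ones is determined by a deck of order $O(r^{1/2-\varepsilon}\log^2 n)$. Every word of length $n$ is determined by a deck of order $O(n^{1/2-\varepsilon})$. Consequently $\exp(O(n^{1/2-\varepsilon}\log(n/p)))$ deletion traces suffice for worst-case reconstruction at any known retention probability $p$. The constant $\varepsilon$ is very small and is not computed. No efficient algorithm or matching lower bound is claimed.

## Bound and comparison

A word of length $n\ge k$ is *determined* by its $k$-deck if no other word of length $n$ has that deck. The normalized deck is the law of a deletion trace conditioned on having length $k$. Decks therefore describe trace reconstruction when very few symbols are retained.

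**Theorem 1.** There are absolute constants $\varepsilon>0$ and $C$ with the following properties for $n\ge2$ and $k\le n$.

(a) If $k\ge Cn^{1/2-\varepsilon}$, every word of length $n$, over any alphabet, is determined by its $k$-deck.

(b) If $r\ge1$ and $k\ge Cr^{1/2-\varepsilon}(\log n)^2$, every binary word of length $n$ with at most $r$ ones is determined by its $k$-deck.

(c) For known $n$ and $0<p\le1$, and $k$ as in (a) or (b), every binary word in the corresponding class can be recovered with probability at least $2/3$ from $\exp(O(k\log(n/p)))$ traces.

Scott [5] proved the deck bound $O(\sqrt{n\log n})$. Krasikov and Roditty [3] obtained $O(\sqrt n)$ using a polynomial estimate of Borwein, Erdélyi and Kós [4]. Dudík and Schulman [6] proved the lower bound $\exp(\Omega(\sqrt{\log n}))$. These last two are the general bounds recorded by Angal et al. [7], who also show that order $r$ suffices for words with $r\ge5$ ones. The square-root arguments use statistics linear in the letters, and a pigeonhole count shows that such statistics cannot give a smaller exponent.

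For traces, OpenAI [1], improving on Burudgunte, Valiant and Wang [2], obtains the exponent $p^{-1}(\log n)^{3+o(1)}$. At $p=n^{-1/2}$ this exponent and the one supplied by [3] are both $n^{1/2+o(1)}$, and Theorem 1 lowers it by a power of $n$. We do not improve the factor $p^{-1}$ for all $n$, and we fall well short of a deck bound $n^{o(1)}$.

As in [1, 2], we use the fact that products of subsequence statistics are again subsequence statistics. We take these products modulo primes, extending Scott's use of residue classes by means of the modulus-amplifying polynomials of Beigel and Tarui [8]. For a pair near the square-root bound, this shows that the statistics of order $j$ span only about $j^2$ dimensions on the prefixes. That step uses divisibility of determinants in the manner of Heath-Brown [12], and Kneser's theorem for codes [9]. We then treat periodic and aperiodic factors separately, as Chase does [13], and cover the prefixes by few cosets of one-parameter groups. Counting these cosets gives a contradiction.

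## Counts with congruence selectors

Take $n$ large and put $L=\log n$. Alphabets are arbitrary and finite unless specified. Let $N_v(w)$ count the occurrences of $v$ as a subsequence of $w$. Let $V_j$ be the rational span of the counts $N_v$ with $|v|\le j$. Its elements are the *statistics of order $j$*. The length $t=|w|$ lies in $V_1$. In the free algebra truncated above degree $j$, put
$$\sigma_j(w)=\prod_i(1+w_i)=\sum_{|v|\le j}N_v(w)\,v .$$
Write $x\sim_jy$ when $\sigma_j(x)=\sigma_j(y)$. Equal $k$-decks imply $x\sim_ky$. Since $\sigma_j(w)$ is a unit, $\sim_j$ is a cancellative congruence. It is also preserved by morphisms.

We use three closure properties.

- Merging two index tuples gives $V_iV_j\subset V_{i+j}$.
- If $F\in V_j$ and $b$ is a word, then $w\mapsto F(wb)$ lies in $V_j$.
- Summing $F\in V_j$ over the prefixes of $w$ that are followed by a given letter gives an element of $V_{j+1}$.

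Write $x_t$ for the prefix of $x$ of length $t$. A statistic is *integral* if it is integer-valued on all words. An integer-valued function has *height* at most $H$ if its values on the set considered have modulus at most $n^H$. A finitely supported function $c$ on $\mathbb Z$ or $\mathbb Z^2$ *annihilates degree $m$* if $\sum c\chi=0$ for all polynomials $\chi$ of degree at most $m$.

The first lemma is a weighted form of the estimate used in [3, 4].

**Lemma 2.** Let $c\ne0$ have height at most $H\ge1$ on an interval of $N\le n^{10}$ integers, and let it annihilate degree $m$. Suppose $c$ has at most $H$ sign changes within distance $\tau>0$ of one end of its support. Then $m=O(HL(1+\sqrt{N/\tau}))$.

*Proof.* We may assume that this end is the first point $t_0$ and that $\tau\le N$. Choose a polynomial $P$ with leading coefficient $\pm1$ and a half-integer root at each sign change, so that $Pc\ge0$ on $[t_0,t_0+\tau]$. Then $Pc(t_0)\ge2^{-H}$ and $|Pc|\le n^{O(H)}$. The square of the degree-$q$ Chebyshev polynomial for $[t_0+\tau,t_0+\tau+N]$ is at most 1 there and at least $\frac14(1+2\sqrt{\tau/N})^{2q}$ at $t_0$. For some $q=O(HL\sqrt{N/\tau})$, its product with $Pc$ has positive sum. ∎

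If the support has $O(1)$ points in every interval of length $g$, take $\tau=gH$ to get
$$m=O\big(L(H+\sqrt{NH/g})\big).\tag{1}$$
Applying (1) to a difference of letter indicators gives, for words of length at most $n$,
$$u\ne v,\quad u\sim_dv\quad\Longrightarrow\quad |u|\ge d^2/L^3.\tag{2}$$

Fix $x,y$ of equal length at most $n$, and a prime $p$. A set $A$ of their proper prefixes is a *$(p,\lambda)$-selector* if some integral $\varphi\in V_\lambda$ is congruent to $1_A$ modulo $p$ on all these prefixes. Given a partition into selectors, *lift* each word by labelling every letter with the part that contains the prefix before it.

**Lemma 3.** Suppose $x\sim_Ky$. For a partition into $(p,\lambda)$-selectors, the lifts are $\sim_d$ equivalent whenever $d\le K/(C\lambda L)$, with $C$ absolute. If a $(p,\lambda)$-selector $A$ contains exactly one of $x_t,y_t$ for some $t$, then
$$|A|\ge K^2/(\lambda^2L^5).\tag{3}$$

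*Proof.* The integer polynomial
$$A_e(z)=1-(1-z)^e\sum_{i<e}\binom{e+i-1}{i}z^i$$
has degree $2e-1$. It is divisible by $z^e$, and $1-A_e$ is divisible by $(1-z)^e$. Thus $A_e(\varphi)\equiv1_A\pmod{p^e}$. Put $\psi_0=A_1(\varphi)$ and $\psi_a=A_{a+1}(\varphi)-A_a(\varphi)$ for $a\ge1$. Then $\psi_a$ has order at most $(2a+1)\lambda$ and is divisible by $p^a$ on the prefixes.

A lifted count of order at most $d$ is an iterated sum with one selector indicator in each slot. Replace each indicator by $\sum_{a<e}\psi_a$, and discard the terms whose indices $a$ sum to at least $e$. The count is unchanged modulo $p^e$, and it has become a statistic of order at most $2(e+d)\lambda$. Choose $e=O(dL)$ with $p^e>n^d$. The two lifted counts are congruent and hence equal.

For (3), lift by $A$ and its complement, and keep only the indicator of $A$. We get distinct $\sim_d$ equivalent binary words with at most $|A|$ ones. Let $c(i)$ be the difference between their numbers of zeros preceded by exactly $i$ ones. Then $c\ne0$, and the counts of $1^m0$ show that it annihilates degree $d-1$. By (1), $d=O(L\sqrt{|A|})$. ∎

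## Tight pairs

Fix a small $\varepsilon_0>0$ and let $\rho\ge n^{\varepsilon_0}$. Each statement below assumes that $\rho$, and the parameters $g,s$ where they occur, are at most a sufficiently small absolute power of $n$. The quantities $(\rho gs)^{O(1)}$ in its proof are then below $n^{1/200}$. Implied constants are absolute. Only the threshold for $n$ depends on $\varepsilon_0$.

A *$d$-cut* is an index $t$ with $x_t\sim_dy_t$. Consecutive cuts bound a *$d$-block*, which is a pair of $\sim_d$ equivalent factors. The block is *nontrivial* if these factors differ. Call $x\ne y$ *$k$-tight* if, for some $D\ge1$, we have $x\sim_{D+k}y$ and there is no $D$-cut with $0<t<|x|$.

**Lemma 4.** Suppose $x\sim_Ky$ and $K^2\ge n/\rho$. There is $D\ge K/2$ for which the nontrivial $D$-blocks number at most $4\rho L^3$ and are all $k$-tight, where $k^2\ge n/\rho^6$.

*Proof.* By (2), the bound on the number of blocks holds for all $K/2\le D\le K$. That number is nonincreasing in $D$. For $k=\lfloor K/\rho^2\rfloor$, it is therefore the same at some $D$ and $D+k$ in this range. Each nontrivial $(D+k)$-block then consists of one nontrivial $D$-block with a common prefix and suffix attached. By cancellation, both attachments are empty. ∎

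From now on, $x,y$ are $k$-tight, have length at most $n$, and satisfy $k^2\ge n/\rho$. We will reach a contradiction. Put
$$\Omega=\{x_t,y_t:0<t<|x|\},\qquad B_d=\{x_t,y_t\in\Omega:x_t\not\sim_dy_t\}.$$
Call $x_t$ and $y_t$ *partners*. For $F\in V_{D+k-1}$,
$$\sum_{t<|x|}\big(F(x_t)-F(y_t)\big)=0.\tag{4}$$
The same holds when each word's sum is restricted to prefixes followed by a given letter. One consequence is:

$$\text{if }F\in V_{k/2}\text{ is nonzero on }\Omega,\text{ its support has more than }k/4\text{ points.}\tag{5}$$

Otherwise, remove all but one length from the support with a polynomial in $t$. Then remove one partner with an element of $V_D$. This contradicts (4).

**Lemma 5.** Let $w\ge0$ be an integer weight supported on the $d$-cuts, of height at most $H$, where $1\le H\le k/\rho$. Let $|v|=d+1$. If $w(t)(N_v(x_t)-N_v(y_t))$ is nonzero and annihilates degree $k/8$, then $d^2\le\rho^3H$.

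*Proof.* On the cuts, the difference of the $v$-counts is additive over blocks. Each sign change therefore crosses a nontrivial block, which has length at least $d^2/L^3$. If $d\ge n^{1/3}$, there are fewer than $k/8$ sign changes in all, and a polynomial with matching signs gives a contradiction. Otherwise apply Lemma 2 with $H'=H+d+1$ and $\tau=H'd^2/L^3$. It gives $d^2\le\rho L^6H'$, which implies the claim. ∎

Say that a statistic has *weight* at most $d$ if it is constant on $\sim_d$ classes. Its order may be much larger. For a space $U$ of statistics, $\operatorname{rank}_U(S)$ is the dimension of its restriction to $S$. We write $\operatorname{rank}_j$ when $U=V_j$.

**Lemma 6.** Let $6\le H\le\min(d^2/\rho^4,k/(8\rho))$. An integral statistic of weight at most $d$, with order and height at most $H$, that vanishes on $B_d$ vanishes on $\Omega$. If $U$ is spanned by such statistics with order and height at most $H/6$, then $\operatorname{rank}_U(B_d)\ge\frac12\operatorname{rank}_U(\Omega)$.

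*Proof.* Suppose $f$ vanishes on $B_d$ but not on $\Omega$. Then $f$ agrees on all partners. Let $d'\ge d$ be largest such that every length in its support is a $d'$-cut. Tightness gives $d'<D$. Choose $v$ of length $d'+1$ whose count separates two partners in the support. Apply (4) to $f^2N_v\chi(t)$, and then Lemma 5 with $w=f^2$. This gives $d^2\le2\rho^3H$, a contradiction.

For the second claim, choose at most $2n$ spanning elements that form a basis on $\Omega$. If their rank on $B_d$ were less than half their number, Siegel's lemma would give a nonzero integer combination of height at most $H$ vanishing on $B_d$. ∎

## Quadratic rank growth

Put $h(j)=\operatorname{rank}_j(\Omega)$.

**Proposition 7.** For every $j\ge1$, $h(j)\le\rho^{31}j^2$.

*Proof.* Let $R=\lceil\rho\rceil$, and first take $\rho^{10}\le j\le k/\rho^4$. Let $U$ be spanned by the products $t^aN_v$ with $a\le RjL^5$ and $|v|\le2j$. We begin by showing that
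$$\operatorname{rank}_U(\Omega)\ge Rh(j)/2.\tag{6}$$

**Irreducible pieces.** Put $\theta=\rho^{-2}$. Call $S\subset\Omega$ *irreducible* if every $F\in V_j$ that vanishes on at least $\theta|S|$ of its points vanishes on $S$. Repeatedly split a reducible set into the zero set of such an $F$, followed by its complement. We obtain ordered irreducible pieces $S_i$. Each arises by taking a complement at most $2L/\theta$ times. The product $G_i$ of the corresponding functions has order at most $2jL\rho^2$. It vanishes on all earlier pieces and nowhere on $S_i$.

Call a piece *large* if it has more than $k/4$ points. Any $F\in V_j$ that vanishes on the large pieces vanishes on $\Omega$. Indeed, if $S_i$ were the last piece meeting its support, $FG_i$ would contradict (5).

Process the large pieces in order. Let $T_i\subset S_i$ consist of the points at which some $F\in V_j$ vanishing on the earlier sets $T_{i'}$ is nonzero. Discard the empty sets. Then $|T_i|\ge(1-\theta)|S_i|$, and a function in $V_j$ that vanishes on all $T_i$ vanishes on $\Omega$. The ranks $r_i=\operatorname{rank}_j(S_i)$ of the retained pieces thus sum to at least $h(j)$.

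A generic linear combination gives $F_i\in V_j$ that vanishes on the earlier sets and nowhere on $T_i$. By triangularity, (6) follows if the products $t^aN_v$ with $|v|\le j$ have rank at least $Rr_i/2$ on $T_i$.

**Separating residue classes.** Average over primes $q\in[RL^3,2RL^3]$. For one of them, two random points of $T_i$ have congruent lengths with probability at most $1/(4R)$. Classes with fewer than $\theta|S_i|$ points contain at most half of $T_i$. By Cauchy–Schwarz there are at least $R$ other classes, and each has rank $r_i$ by irreducibility.

For each of $R$ such classes $b$, choose a nonsingular $r_i\times r_i$ matrix of counts evaluated at its points. The determinant is at most $n^{(j+2)r_i}$ in modulus. So at least half of its elementary divisors have $q$-adic valuation at most $e=\lceil2(j+2)L\rceil$.

Multiply the chosen counts by $A_{e+1}(1-(t-b)^{q-1})$, which has degree at most $RjL^5$. Modulo $q^{e+1}$, the combined matrix is block diagonal with the chosen blocks. It therefore has at least $Rr_i/2$ nonzero elementary divisors. This proves (6).

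**Choosing a prime.** Lemma 6 gives $N:=\operatorname{rank}_U(B_{2j})\ge Rh(j)/4$. Choose a nonsingular $N\times N$ evaluation matrix on $B_{2j}$. Its entries have height at most $H=RjL^5+2j$.

Its corank modulo a prime $p$ is at most the $p$-adic valuation of its determinant. For each of its points, the primes modulo which it has the same $\sigma_{2j}$ as its partner have product at most $n^{2j}$. Average over $p\in[100HL,200HL]$ with weights $\log p$. For some $p$, the corank plus the number of such congruent points is at most $N/2$. The points incongruent to their partners therefore have rank at least $N/2$ modulo $p$.

**Cells.** Let $W$ be the $\mathbb F_p$-span of the counts of order at most $2j$, as functions on the proper prefixes. On each class of lengths modulo $p$, decompose the pointwise power $W^R$ into indecomposable summands with disjoint supports. Call these supports *cells*. Since $1\in W^R$, every cell is a $(p,\lambda)$-selector with $\lambda=2Rj+p$. Also
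$$\sum_{\mathcal C}\dim W^R|_{\mathcal C}\le h(\lambda)+1.$$

Kneser's theorem for codes [9, Lemma 2.10 and Theorem 3.3] states that $\dim AB\ge\dim A+\dim B-1$ when the pointwise product $AB$ has full support and is indecomposable. On a cell, the lower powers of $W$ are indecomposable too. Hence $\dim W^R|_{\mathcal C}\ge R(\dim W|_{\mathcal C}-1)$. The cells with $\dim W|_{\mathcal C}\ge2$ thus have total $W$-dimension at most $2(h(\lambda)+1)/R$.

A cell of $W$-dimension one that contains an incongruent point omits its partner. By (3), there are at most $2\rho\lambda^2L^5$ such cells. Length is constant modulo $p$ on every cell, so
$$Rh(j)/8\le2\rho\lambda^2L^5+2(h(\lambda)+1)/R .$$
Since $Rj\le\lambda\le RjL^7$, this gives
$$h(j)/j^2\le L^{O(1)}\big(\rho^2+h(\lambda)/\lambda^2\big).$$
After at most $1/\varepsilon_0$ iterations the order exceeds $k/\rho^4$. There the trivial bound $h\le2n$ makes the ratio at most $2\rho^9$. Thus $h(j)\le\rho^{10}j^2$ for $j\ge\rho^{10}$. Monotonicity covers smaller $j$. ∎

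**Corollary 8.**

(i) The prefixes of $x,y$ fall into $(\rho\ell)^{O(1)}$ classes according to $\sigma_\ell$ modulo 2. These classes are $(2,O(\ell L))$-selectors. There are $(\rho\ell)^{O(1)}$ distinct factors of length at most $\ell$.

(ii) Let $|w|=\ell+g$ with $\ell>g$. Suppose that none of its first $g$ factors of length $\ell$ has a period at most $g$. Let $S_w$ be the set of points of $\Omega$ followed by $w$. Then $\operatorname{rank}_m(S_w)\le\rho^{32}m^2/g$ for some $m\in[g\ell,2g\ell]$.

*Proof.* (i) With positive probability, $O(L)$ random $\mathbb F_2$-combinations of the counts separate all the classes. Each class indicator is then a product of $O(L)$ statistics of order $\ell$. These indicators are independent, so there are at most $h(O(\ell L))+3$ of them. The classes at the two ends of a factor determine its $\sigma_\ell$ modulo 2, whose top-degree term is the factor itself.

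(ii) Restrict $V_m$ to the positions $0,\dots,|x|-1$ of the two words, obtaining a space $E$. The *defect* of an operator $A$ is $\dim((E+AE)/E)$. Defect is subadditive under composition and unchanged under inversion.

Let $I_a$ multiply by the indicator that the next letter is $a$. Summation embeds $\sum_aI_aE$ in the restriction of $V_{m+1}$ to nonempty prefixes. The cyclic shift of positions maps $E$ into $\sum_aI_aE$, apart from the two last positions. So the shift and every $I_a$ have defect at most $\delta=h(m+1)-h(m)+4$. Multiplication by the indicator of a cyclic context of length $\ell$ has defect at most $3\ell\delta$.

The first $g$ factors of $w$ are distinct. For each, the positions with that context contain a right translate of $S_w$, and right translation preserves rank. Hence
$$g\operatorname{rank}_m(S_w)\le h(m)+1+3g\ell\delta.$$
Choose $m$ with $\delta\le h(2g\ell)/(g\ell)+4$ and apply Proposition 7. ∎

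## Moments on plane curves

We use two bounds for integer points in $[-B,B]^2$. A plane curve of degree $\delta$, irreducible over $\mathbb Q$, has $O(\delta^3B^{1/\delta}(\log B+\delta))$ such points [10, Theorem 3]. A nondegenerate ellipse or hyperbola with integer coefficients of size $B^{O(1)}$ has $B^{o(1)}$ such points [11, Lemma 3.5].

**Lemma 9.** Let $c\ne0$ have height at most $H\ge1$ and be supported on the lattice points in $[0,2n]^2$ of a $\mathbb Q$-irreducible curve. Suppose $H$ and the degree are at most $n^{1/100}$, and $c$ annihilates degree $k/8$. Then the curve is a line whose primitive direction has coordinates at most $\rho^2H$ in modulus.

*Proof.* The support has more than $k/8$ points, since otherwise a product of linear forms isolates one. The two cited bounds leave only lines and parabolas. On a line whose primitive direction has size $G$, the points have an integer affine parameter of range $O(n/G)$. Then (1) gives $G\le\rho^2H$.

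For a parabola, exchange the coordinates if necessary and write
$$X=\alpha(\xi-\xi_0)^2+X_0,\qquad \xi=Y-\beta X,\quad|\beta|\le1.$$
Five support points determine the equation, so $\beta$ is rational with denominator $b=O(n^3)$. A lattice triangle has area at least $1/2$. Any three support points therefore span at least $\tau_0=|\alpha|^{-1/3}$ in the coordinate $\xi$. Let $\Xi\le4n$ be the total span in $\xi$. If $\Xi\le n^{3/4}\tau_0$, then (1) in the integer variable $b\xi$ is a contradiction.

Otherwise put $\Xi_1=\max|\xi-\xi_0|\ge\Xi/2$, and let $X_1$ be the corresponding extreme value of $X$. On the support,
$$|X-X_1|\ge|\alpha|\,\Xi_1(\Xi_1-|\xi-\xi_0|).$$
Thus $O(H)$ points lie within $\tau=H|\alpha|\Xi_1\tau_0$ of $X_1$, and $\tau\ge H(\Xi/\tau_0)^2/(2\Xi)\ge H\sqrt n/8$. At most two points have $X=X_1$. So one of $c$ and $b\xi c$, summed over the fibers of $X$, is nonzero at $X_1$. Lemma 2 gives a contradiction. ∎

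## Corner cuts for long rows

In this section, suppose that one letter is *horizontal* and that every other letter is *vertical* or *neutral*. Let $\eta$ be a word of length at most $\rho$, consisting of the horizontal letter followed by neutral letters. Assume that whenever two consecutive horizontal letters have no vertical letter between them, the factor from the first up to, but excluding, the second is $\eta$.

Let $X$ and $Y$ count horizontal and vertical letters. Let $Z$ count the pairs in which a horizontal letter precedes a vertical one. A *row* of $x$ or $y$ consists of its prefixes with a fixed value of $Y$. Along a row, $Z$ is constant and $X$ runs between two *corners* $X^-\le X^+$.

**Proposition 10.** For some $M=\rho^{O(1)}$, all but $M$ rows have $X^+-X^-\le M$.

*Proof.* **The corner curve.** By Proposition 7 and Cramer's rule, some nonzero integer polynomial $\Phi(X,Y,Z)$ of degree at most $m=\lceil\rho^{32}\rceil$ vanishes on all prefixes and has coefficients of size $\exp(\rho^{O(1)})$. Its factors, and the resultants formed below, have degree and height $\rho^{O(1)}$. Write $\Phi=\Phi_0\Phi_1$, where $\Phi_0$ collects the irreducible factors in $\mathbb Z[Y,Z]\setminus\mathbb Z[Y]$.

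Suppose such a factor $A$ vanishes on a row that is not among the first or last $m+2$ rows. Move outward from either corner through $m+1$ non-neutral letters. The points reached are images of the corner under maps
$$R_i(X,Y,Z)=(X+a_i,\ Y+b_i,\ Z+b_iX+c_i),\qquad b_i\ne0.$$
For distinct $i,i'$ with $b_i=b_{i'}$, we have $c_i=c_{i'}$ and $a_i\ne a_{i'}$.

The polynomials $A\circ R_i^{-1}=A(Y-b_i,Z-b_i(X-a_i)-c_i)$ are pairwise nonproportional. For different $b_i$, proportionality would make both $\partial_X+b_i\partial_Z$ and $\partial_X+b_{i'}\partial_Z$ annihilate them. For equal $b_i$, it would make $A$ invariant under a nonzero shift of $Z$. Both are impossible because $A$ involves $Z$. One of these $m+1$ polynomials therefore does not divide $\Phi$. The corresponding resultant $\operatorname{Res}_Z(A,\Phi\circ R_i)$ is nonzero and vanishes at the corner.

Let $\Gamma(X,Y)$ be the product of all nonzero resultants of this form with $|a_i|,|b_i|\le m+1$ and $|c_i|\le(m+1)^2$, together with the equations of the first and last $m+2$ rows. Put $f=\Phi_1\Gamma$ and $e=\deg f+1$. Call a row *live* if $f$ is nonzero somewhere on it. Both corners of a live row lie on nonhorizontal components of $\Gamma$.

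**Cuts.** Let $\mu$ assign weight $f(P)$ to each prefix $P$ of $x$ followed by the horizontal letter, and $-f(P)$ to each such prefix of $y$. It annihilates $V_{k/2}$. In a live row these prefixes are $P\eta^i$ for $0\le i<X^+-X^-$. Continue this sequence to all $i\ge0$. The row's contribution to $\mu$ is then a difference of two *corner terms* $f1_{X\ge X^\pm}$.

Let $T$ be right multiplication by $\eta$, and put $\nu=(1-T)^e\mu$. This also annihilates $V_{k/2}$. It is supported over the *layers*, meaning the translates by $(i,0)$, $0\le i<e$, of the nonhorizontal components of $\Gamma$. Let $\gamma(Y)$ be the product of the resultants in $X$ of all pairs of distinct layers. Layers are disjoint where $\gamma\ne0$.

Group the components into *families* under integer horizontal translation. For a family $\mathcal D$, let $\mu^{\mathcal D}$ be $\gamma$ times the signed sum of the corner terms whose corners lie on $\mathcal D$. Then
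$$\gamma\mu=\sum_{\mathcal D}\mu^{\mathcal D},\qquad \mu^{\mathcal D}=(1-T)^{-e}(\gamma\nu|_{\mathcal D}),$$
where the restriction is to the layers of $\mathcal D$.

Suppose $\mathcal D$ consists of lines. A *cut* is any integer horizontal translate of one of them. On a line layer, the product of the other layers' equations divides $\gamma$. So the restriction of $\gamma\nu$ to that layer is $\nu$ times a polynomial of degree $\rho^{O(1)}$. The restriction of $\mu^{\mathcal D}$ to a cut is a finite combination, with constant coefficients, of $T$-translates of these restrictions. Consequently
$$\mu^{\mathcal D}\text{ restricted to any cut annihilates }V_{k/3}.\tag{7}$$

For $2\le d\le n^{1/200}$, a subscript $d$ denotes the pushforward under $\sigma_d$. If $\mu_d^{\mathcal D}$ meets a cut in at most $k/4$ rows, then it vanishes on that cut: isolate a row with a polynomial in $Y$, and test against $V_d$.

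Call a family *active at $d$* if $\mu_d^{\mathcal D}\ne0$. Then $\gamma\nu_d$ is nonzero on one of its layers. Multiply $\nu$ by the other layers' equations and by a suitable count of order at most $d$, and project to the plane. At most two atoms lie over each point, so the projection can be made nonzero. Lemma 9 shows that every active family consists of lines with direction size at most $G=\rho^{O(1)}d$.

**Bridges.** Fix $Y$ with $\gamma(Y)\ne0$, and list in order the corners of both words that lie on active families. A position $X$ is *covered* if either word takes a horizontal step from $(X,Y)$. A *bridge* is a pair of consecutive corners from different families with fewer than $e$ uncovered positions between them.

The two lines of a bridge are not parallel, so their slopes $dX/dY$ differ by at least $G^{-2}$. They are within distance $2e$ in $O(eG^2)$ rows. For $\Delta\ge2e$, the region between them where their distance is at most $2\Delta$ occupies $O(\Delta G^3)$ columns. A bridge longer than $\Delta$ uses at least $\Delta/2$ horizontal steps, and each word has at most one step per column. Summing over dyadic $\Delta$ and pairs of lines, bridges occur in at most $\rho^{O(1)}G^3<k/4$ rows.

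Consider a row with no bridge. The sequences $\sigma_d(P)\sigma_d(\eta)^i$, $i\in\mathbb Z$, belonging to the two words are equal or disjoint. On each, between consecutive active corners, $\gamma\mu_d$ is $\gamma f$ times the signed number of active corners to the left on that sequence. A nonzero multiple of $f$ has fewer than $e$ zeros there. This signed number is therefore zero wherever the family changes, and after the last corner. It follows that:

(A) $\mu_d^{\mathcal D}$ vanishes on and to the right of the last line of $\mathcal D$.

(B) If $\mu_d^{\mathcal D}$ is nonzero at a position between two consecutive lines of $\mathcal D$, then it equals $\gamma\mu_d$ there, and all but $e$ positions between those lines are covered.

There are fewer than $k/4$ bridge rows, so (7) extends (A) to every row.

**The first active order.** Suppose $\mathcal D$ is active at $d\ge3$ but not at $d-1$. Consider a row in which one word has exactly one corner on $\mathcal D$. Its corner term continues indefinitely to the right. By (A), the two words' sequences agree under $\sigma_d$. Their coefficients cancel because $\mu_{d-1}^{\mathcal D}=0$. This row therefore contributes nothing to $\mu_d^{\mathcal D}$.

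In every other row, the atoms are actual prefixes. They occur in pairs $x_t\sim_{d-1}y_t$ with weights $\pm\gamma f$. Choose a cut on which $\mu_d^{\mathcal D}\ne0$, and a count $N_v$ with $|v|=d$ that separates one such pair. Test (7) against $\gamma fN_v\chi(t)$. Lemma 5, with weight $(\gamma f)^2$, gives $d\le d_0$ for some $d_0=\rho^{O(1)}$.

Thus the active families are the same for all $d\ge d_0$ in our range. Their directions have size $\rho^{O(1)}$, and there are only $\rho^{O(1)}$ bridge rows. Let $\gamma_1(Y)$ be the product of the equations of these rows.

**Wide gaps.** Take $d\ge d_0$ and a cut between two consecutive lines of an active family, at distance $w\ge2e$ from each other. By (B), each row in which $\gamma_1\mu_d^{\mathcal D}$ meets the cut has at least $w/2$ covered positions in this gap. Hence $O(1)$ such rows meet the cut in any $X$-interval of length $w$.

If $X$ is constant on the cut, the restriction vanishes by (7). Otherwise multiply by a count of order at most $d$, project to $X$, and apply (1). The height is $d+\rho^{O(1)}$, so the restriction vanishes once $w$ exceeds $\rho^{O(1)}d$.

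It follows that $\gamma\gamma_1\mu_d$ is supported on $\rho^{O(1)}d$ cuts. Let $\Pi(X,Y)$ be $\gamma\gamma_1$ times the product of their equations.

**Conclusion.** We claim that $f\Pi$ vanishes on $B_d$. Suppose $f\Pi(P)\ne0$. The row of $P$ is live, and $P$ is not over a corner. So $P$ lies within a copy of $\eta$ that ends at a prefix $P_1$ followed by the horizontal letter, with the same values of $X,Y,Z$. Since $\mu_d$ vanishes over this point, the other word has such a prefix $P_1'\sim_dP_1$. It too is away from the corners, so it also ends in $\eta$. Cancellation shows that $P$ is $\sim_d$ equivalent to its partner, as claimed.

The statistic $f\Pi$ has weight at most 2, and order and height at most $\rho^{O(1)}d$. Choose $d=\rho^{O(1)}$ large enough for Lemma 6. Then $f\Pi$ vanishes on $\Omega$, and hence identically in $X$ on every row longer than $\deg(f\Pi)+2$.

This can happen in only $\rho^{O(1)}$ rows. Each irreducible factor of $f\Pi$ either depends only on $Y$ or involves $X$. In the second case its coefficients in $X$ are coprime polynomials in $Y,Z$, and Bézout's theorem bounds their common zeros. ∎

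## Cover by lines

Now let the tight pair be binary. An *$s$-line* is a set
$$\Lambda=\{\sigma_s(P)\sigma_s(b)^z:z\in\mathbb Q\},$$
where $P,b$ are words of length at most $n$ and $b$ is nonempty. The power is defined by the finite binomial series. On $\Lambda$, a count $F$ of order $i\le s$ is a polynomial $F_\Lambda(t)$ of degree at most $i$ in the length $t$. After multiplication by $i!|b|^i$, it has integer coefficients and height $O(i)$ on $[-n,2n]$. Call $F-F_\Lambda(t)$ a *separator of order $i$*. The separators of $\Lambda$ have $\Lambda$ as their common zero set.

Put $d_*=\lfloor n^{1/4}\rfloor$.

**Lemma 11.** For $g\ge\rho$ there is $\ell=g^{O(1)}$, with $\ell>2g^2$, for which the following holds for every $s$. The points of $B_{d_*}$ that are followed, after fewer than $g$ letters, by a factor of length $\ell$ and period at most $g$ lie on $g^{O(1)}$ $s$-lines.

*Proof.* Lift by the classes of $\sigma_g$ modulo 2. By Corollary 8 and Lemma 3, the lifts are $\sim_K$ equivalent with $K^2\ge n/g^4$. Lemma 4 gives $g^{O(1)}$ tight blocks, with $g^{24}$ in place of $\rho$. Forgetting labels is a morphism, so every point of $B_{d_*}$ is interior to one of these blocks.

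Consider a periodic factor with primitive root $u$, where $|u|\le g$. Let $\pi_i$ be the prefix of $u^\infty$ of length $i$, and let $u_i$ be the conjugate of $u$ with $u\pi_i=\pi_iu_i$. The value $\sigma_g(\pi_i)$ modulo 2 determines $\sigma_g(u_i)$ modulo 2. It therefore determines $u_i$, and hence $i$ modulo $|u|$. Also, $\sigma_g(u)$ has multiplicative order at most $2g$ modulo 2. So the lifted factor follows a simple cycle of classes, of length at most $2g^2$. Corollary 8 leaves $g^{O(1)}$ possible cycles.

For each cycle, declare one of its lifted letters horizontal, its other letters neutral, and all remaining letters vertical. Proposition 10 applies in each tight block. For $\ell=g^{O(1)}$ large enough, every periodic factor of length $\ell$ inside a block lies in one of $g^{O(1)}$ exceptional rows. In the original word, such a row has period $|u|$, so its points lie on $|u|$ lines. The remaining points in question are within $g$ of one of these rows or within $\ell+g$ of the end of a block. Give each its own line. ∎

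**Proposition 12.** The set $\Omega$ is covered by $(\rho s)^{O(1)}$ $s$-lines.

*Proof.* **Curves.** Let $\varphi=\sum_{|v|\le s}\lambda_vN_v$, with integers $0\le\lambda_v\le n$. Take $g=\lceil4\rho^{32}s\rceil$ and $\ell$ from Lemma 11. For $w,m$ as in Corollary 8(ii), the monomials $t^a\varphi^b$ with $a+sb\le m$ outnumber $\operatorname{rank}_m(S_w)$. So a nonzero polynomial in $t,\varphi$ of degree at most $m$ vanishes on $S_w$.

Multiply these polynomials over all such factors $w$. Include equations for the lines of Lemma 11 and for the last $\ell+g$ lengths. We obtain a nonzero polynomial of degree at most $J=(\rho s)^{O(1)}$ that vanishes on $B_{d_*}$. By Cramer's rule it may be replaced by an integer one of height $(\rho s)^{O(1)}$. Lemma 6 makes it vanish on $\Omega$.

Thus all maximal minors of the evaluation matrix of the monomials $t^a\varphi^b$, $a+b\le J$, vanish for every such $\lambda$. Their degrees in $\lambda$ are below $n$, so they vanish identically. Treating $\lambda$ as indeterminate, we get a nonzero $\Psi\in\mathbb Q[\lambda][t,z]$, of degree at most $J$ in $t,z$, with $\Psi(|P|,\varphi(P))=0$ for all $P\in\Omega$.

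Remove repeated factors and factors free of $z$. After discarding $O(J^2)$ lengths, the equation still holds and $\partial_z\Psi\ne0$ at each remaining point. Differentiation in $\lambda_v$ gives Kronecker's parametrization
$$N_v(P)=-\frac{\partial_{\lambda_v}\Psi}{\partial_z\Psi}\big(|P|,\varphi(P)\big).$$
Specialize $\lambda$ to algebraically independent complex numbers. All but $O(J^2)$ of the points $\sigma_s(P)$ then lie on at most $J$ irreducible curves, each of degree at most $J^2$.

**Lines or sparse curves.** Suppose one such curve $\mathcal C$ contains both $\sigma_s(P)$ and $\sigma_s(Pb)$ for more than $J^4$ distinct values $\sigma_s(P)$, with a fixed nonempty factor $b$. Bézout's theorem gives $\mathcal C\sigma_s(b)=\mathcal C$. Hence $\mathcal C$ is the Zariski closure of an $s$-line.

If this never happens, then for $G=(\rho s)^{O(1)}$ Corollary 8(i) bounds the number of points of $\Omega$ on $\mathcal C$ by
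$$2n/G+2+J^4(\rho G)^{O(1)}\le3n/G.$$
So at most $4Jn/G$ points lie off the lines found.

**Removing the sparse part.** Suppose some point lies off these lines. A product of one separator for each line gives an integral $f$ that is nonzero at that point and zero on the lines. Its order and height are at most $H=\lceil\rho^5Js\rceil$. By Lemma 6, $f(P)\ne0$ for some $P\in B_H$.

Let $P'$ be the partner of $P$, and choose a count $F\in V_H$ that separates them. Some prime $p=O(HL)$ divides neither $f(P)$ nor $F(P)-F(P')$. The statistic
$$f^{p-1}\big(1-(F-F(P))^{p-1}\big)$$
defines a selector of order $O(H^2L)$ that contains $P$ and omits $P'$. It has at most $4Jn/G+1$ points. For $G=\rho^2JH^4$, this contradicts (3). ∎

## Counting the lines

Let $\mathcal L_s$ be a minimal cover of $\Omega$ by $s$-lines, and put $N(s)=|\mathcal L_s|$. By (5), applied to a product of separators, each of its lines contains more than $k/4$ points. Distinct lines agree at no more than $s$ lengths. So $\mathcal L_s$ consists of exactly the $s$-lines with more than $k/4$ points. In particular, truncation maps $\mathcal L_{s'}$ onto $\mathcal L_s$ when $s'\ge s$.

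Say that $\Lambda\in\mathcal L_s$ is *isolated at cost $H\ge s$* if some product $f$ of separators vanishes on $\Omega\setminus\Lambda$ but not identically on $\Lambda$, where the separators have orders at most $s$ and total order at most $H$. Every line is isolated at cost $sN(s)$.

**Lemma 13.** If an $s$-line is isolated at cost $H\le n^{1/100}$, then $s^2\le\rho^6H$.

*Proof.* Suppose not. Clear denominators, so that $f$ restricts on $\Lambda$ to an integer polynomial $\psi(t)$ of degree at most $H$ and height $O(H)$. Let $A_x,A_y$ be the sets of lengths at which the two words visit $\Lambda$ within $\Omega$, and put $\theta=1_{A_x}-1_{A_y}$. By Lemma 6, $f$ is nonzero at a point of $B_s$. Its partner is not on $\Lambda$. So $c=\psi\theta$ is nonzero, and by (4) it annihilates degree $k-H$.

Let $b,b'$ be factors between consecutive visits, in either word. Then $bb'\sim_sb'b$. If both have length at most $\Delta=s^2/\rho$, then (2) gives $bb'=b'b$. All these short factors are therefore powers of one primitive word $u$. Right multiplication by $u$ preserves $\Lambda$, so they all equal $u$. Put $g=|u|$, or $g=1$ if there are no short factors.

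The function
$$\psi(t-g)c(t)-\psi(t)c(t-g)=\psi(t)\psi(t-g)\big(\theta(t)-\theta(t-g)\big)$$
annihilates degree $k/2$ and has $O(1)$ support points in every interval of length $\Delta$. Since $\Delta>\rho^5H$, it vanishes by (1).

Thus $\theta(t)=\theta(t-g)$ for all but $2H$ integers $t$. The $(H+1)$-st difference of $c$ with step $g$ is then a nonzero function with at most $2H(H+1)$ support points. It cannot annihilate degree $k/2$. ∎

Lemma 13 at cost $sN(s)$ gives the lower bound in
$$s/\rho^6\le N(s)\le\rho^{69}s.\tag{8}$$

For the upper bound, write $N=N(s)$, $m=sN$ and $Q=4\rho^{31}$. Isolate each line by a product of separators for the others. The supports $S_\Lambda$ are disjoint, so $\sum_\Lambda\operatorname{rank}_m(S_\Lambda)\le h(2m)\le Qm^2$. Choose $\Lambda$ with $\operatorname{rank}_m(S_\Lambda)\le Qsm$.

Put $s'=\lfloor N/(6Q)\rfloor$. If $s'<s$ we are done. Otherwise the lines of $\mathcal L_{s'}$ above $\Lambda$ cover $S_\Lambda$, and each meets it at more than $m$ lengths. Suppose there are at least $r=\lfloor2Qs\rfloor+1$ of them, and list $r$. For each, take a product of separators that vanishes on the earlier ones but not on it. This product has order at most $rs'\le m/2$. Multiplying by $t^a$ for $a\le m/2$ gives $\operatorname{rank}_m(S_\Lambda)\ge rm/2>Qsm$, a contradiction.

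So at most $2Qs$ lines lie above $\Lambda$, and any one of them is isolated at cost $3m$. Lemma 13 gives $(N/(12Q))^2\le3\rho^6sN$. This proves (8).

Finally take $R=\lceil\rho^{100}\rceil$, $s_1=R^2$ and $s_2=R^3$. By (8), some line of $\mathcal L_{s_1}$ has at most $\rho^{75}R$ lines of $\mathcal L_{s_2}$ above it. Isolate it first, and then isolate one line above it. The total cost is at most
$$s_1N(s_1)+s_2\rho^{75}R\le\rho^{76}R^4.$$
Lemma 13 gives $R^6\le\rho^{82}R^4$, which is false.

Every parameter used is at most an absolute power of $\rho$. Choose $\varepsilon_0$ small enough that the argument applies with $\rho=n^{6\varepsilon_0}$. By Lemma 4, for large $n$ there are no distinct binary words of length at most $n$ with $x\sim_Ky$ and $K^2\ge n^{1-\varepsilon_0}$. This proves (a) for binary words with $\varepsilon=\varepsilon_0/2$. Enlarging $C$ covers bounded $n$.

## Extension to general symbols, sparse words and traces

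Given two distinct words over any alphabet, choose a position where they differ. Send the first word's letter at that position to 1 and all other letters to 0. The images are distinct, and equal decks remain equal. This completes (a).

For (b), suppose $x\ne y$ and $x\sim_ky$. They have the same number $r'\le r$ of ones. For some $i$, their $i$-th ones follow prefixes of different lengths $t_0,t_1$. Choose a prime $q=O(L)$ that does not divide $t_0-t_1$. The condition $t\equiv t_0\pmod q$ is a $(q,q-1)$-selector. Lift by this selector and its complement, erase the zeros, and keep only the labels on the ones. By Lemma 3, we obtain distinct binary words of length $r'$ that are $\sim_d$ equivalent for $d=\lfloor k/O(L^2)\rfloor$. Part (a) gives $k=O(r^{1/2-\varepsilon}L^2)$.

For (c), let $p$ again denote the retention probability. A trace $U$ satisfies $\mathbb E\,N_v(U)=p^kN_v(x)$ when $|v|=k$. The estimator $p^{-k}N_v(U)$ is bounded by $(n/p)^k$. By Hoeffding's inequality and a union bound, $O(k(n/p)^{2k})$ traces estimate all $2^k$ counts to within $1/3$, with probability at least $2/3$. Rounding recovers the deck, which determines the word. ∎

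## References

[1] OpenAI, *A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction*, preprint, 2026.

[2] A. Burudgunte, P. Valiant and H. Wang, *Quasipolynomial trace reconstruction*, arXiv:2607.04073.

[3] I. Krasikov and Y. Roditty, *On a reconstruction problem for sequences*, J. Combin. Theory Ser. A 77 (1997).

[4] P. Borwein, T. Erdélyi and G. Kós, *Littlewood-type problems on [0,1]*, Proc. London Math. Soc. 79 (1999).

[5] A. D. Scott, *Reconstructing sequences*, Discrete Math. 175 (1997).

[6] M. Dudík and L. J. Schulman, *Reconstruction from subsequences*, J. Combin. Theory Ser. A 103 (2003).

[7] K. Angal, R. Ascoli, S. X. He, X. He, L. Post, A. O. Soe and O. Zhukova, *Deck reconstruction for restricted word classes*, arXiv:2610.41110.

[8] R. Beigel and J. Tarui, *On ACC*, Comput. Complexity 4 (1994).

[9] D. Mirandola and G. Zémor, *Critical pairs for the Product Singleton Bound*, arXiv:1501.06419.

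[10] W. Castryck, R. Cluckers, P. Dittmann and K. H. Nguyen, *The dimension growth conjecture, polynomial in the degree and without logarithmic factors*, arXiv:1904.13109.

[11] R. C. Vaughan and T. D. Wooley, *Further improvements in Waring's problem*, Acta Math. 174 (1995).

[12] D. R. Heath-Brown, *The density of rational points on curves and surfaces*, Ann. of Math. 155 (2002).

[13] Z. Chase, *Separating words and trace reconstruction*, STOC 2021.
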